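# Sampling Steiner Trees in Time-Ordered Networks with Any Number of Terminals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiao, Aslay and Gionis proposed to reconstruct a partially observed cascade by sampling directed Steiner trees with probability proportional to the product of their edge weights. They asked for a sampler that needs no importance resampling, and for one that respects an order on the nodes. We give a polynomial-time approximate sampler for every ordered, that is, acyclic, network and any number of terminals, provided that each unobserved node has incoming weight at least 1. We also approximate the total weight of the trees, and all node and edge marginals, with small relative error.

The constant 1 is sharp. The problem is NP-hard for every smaller constant, and it is NP-hard at 1 if cycles are allowed. In particular, the number of directed Steiner trees of an arbitrary acyclic graph has a fully polynomial randomized approximation scheme, although finding a smallest one is NP-hard. The proof rewrites the sum over trees as a sum over matchings, whose weights are nonnegative down to the threshold. As an application, we obtain posterior inference from arbitrarily many positive observations in a class of linear threshold models, and in the voter model on any network.

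## I. Introduction

An infection that starts at one node and reaches a set of observed nodes leaves behind a directed Steiner tree: the union of the transmission chains that lead to the observations. Xiao, Aslay and Gionis [1] weight each such tree by the product of its transmission probabilities. They estimate the hidden part of the cascade from random trees drawn according to these weights.

To draw the trees, they divide the weights entering each node $v$ by their sum $p(v)$, run random walks backwards from the observed nodes, and compensate for the factors $p(v)$ by resampling. Their paper closes with two questions. Can one sample from the product distribution directly? Can one sample when temporal information imposes an order on the nodes?

The difficulty is the number $k$ of observations. On an ordered network, dynamic programming solves the problem in time $n^{O(k)}$, but in a cascade $k$ is typically a constant fraction of the infected nodes. For large $k$ the distribution can concentrate on minimum Steiner trees, which are NP-hard to find.

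We show that on ordered networks the sums $p(v)$ determine whether this obstacle can occur. If $p(v)=1$ at all unobserved nodes, the tree is traced by random walks that merge when they meet. If $p(v)<1$, merging is rewarded, and any fixed reward suffices to encode set cover. If $p(v)>1$, merging is penalized, and the problem contains the permanent. Our main result is that the whole range $p(v)\ge1$ is tractable.

The key step replaces walks that merge by walks that cancel in pairs. The latter can be encoded by matchings. We then count these matchings with a Markov chain that records only where the cancellations take place.

We make the following contributions.

- We prove that sampling is NP-hard on acyclic networks with $p(v)=\lambda$, for each fixed $\lambda<1$, and on networks with cycles even when $p(v)=1$ (Section III).
- We give polynomial-time algorithms for sampling, counting and marginals on all acyclic networks with $p(v)\ge1$, and under a somewhat weaker condition (Section IV). The degrees, the depth and the number of terminals are unrestricted.
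- We derive algorithms for the Bayesian posterior in linear threshold and voter models (Section V).

The results are theoretical, and the polynomials in our running times have large degree.

## II. Related work

**Cascade reconstruction.** Methods that use temporal information have mostly searched for a single low-cost tree [2], [3]. For the independent cascade model, the probability that given nodes are infected is a network reliability. It can be approximated when one node is observed, by Feng and Guo [4] on acyclic graphs and by Feng, Fu and Guo [5] in general. It can also be approximated when all nodes are observed, by Chen and Liu [6]. These results concern a different distribution and do not cover arbitrary sets of observations.

**Sampling trees.** Wilson's algorithm [7] samples spanning trees, and both samplers of [1] are built on it. Minimal directed Steiner trees can be enumerated with polynomial delay [8], but there may be exponentially many. We know of no earlier polynomial-time algorithm that samples or approximately counts them on general acyclic graphs with an unbounded number of terminals, even for unit weights.

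**Counting matchings.** Jerrum and Sinclair [9] approximate the total weight of all matchings of a graph, and Jerrum, Sinclair and Vigoda [10] approximate the permanent. We need a common generalization, which we prove by combining the canonical paths of [9] with the algorithm of [10]. A recent preprint [11] gives an approximation scheme for perfect matchings in general graphs. It could replace that step, but we do not rely on it.

Our change of variables is an algebraic form of the classical relation between coalescing and annihilating random walks [12], [13]. The encoding of parity constraints by matchings follows Fisher [14], and Jerrum and Sinclair [15] used a parity expansion to approximate the Ising partition function. What is new here is that the expansion remains nonnegative for unnormalized Steiner-tree weights, all the way down to the hardness threshold.

## III. Problem definition

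**Cascade model.** Let $G=(V,E,p)$ be a directed graph with positive rational edge weights $p_{uv}$, written in binary. An edge $(u,v)$ means that $u$ can infect $v$. We allow weights larger than 1, and put $p_{uv}=0$ for non-edges. The infection starts at a root $r$.

If a time order on the nodes is given, only the edges that agree with it can transmit, so $G$ may be taken to be acyclic. A network with one copy of each individual per time step is also acyclic.

**Observation model.** A set $X\subseteq V\setminus\{r\}$ of $k$ *terminals* is known to be infected. As in [1], nodes known to be uninfected are deleted beforehand. The nodes of $H=V\setminus(X\cup\{r\})$ are *hidden*. For $v\ne r$ define

$$
p(v)=\sum_{u\in V}p_{uv},\qquad s(v)=\sum_{u\in X\cup\{r\}}p_{uv},\qquad b(v)=p(v)+s(v).
$$

Thus $b(v)$ is the weight entering $v$, with edges from nodes known to be infected counted twice.

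**Random infection trees.** A *Steiner tree* is a tree in $G$, directed away from $r$, that contains $X$ and in which every hidden node has a child. Write

$$
p(T)=\prod_{(u,v)\in T}p_{uv},\qquad Z=Z(G,X)=\sum_T p(T),
$$

where the sum is over all Steiner trees.

**Problem 1** (after [1, Problem 2])**.** Given $G$, $r$ and $X$ with $Z>0$, draw a Steiner tree $T$ with probability $p(T)/Z$.

An *approximate sampler* achieves total variation error at most $\varepsilon$. A *fully polynomial randomized approximation scheme* (FPRAS) achieves relative error at most $\varepsilon$ with probability at least $3/4$. Both must run in time polynomial in the input size and $1/\varepsilon$. Taking medians reduces the failure probability of an FPRAS to $\delta$, at the cost of a factor $O(\log(1/\delta))$ in time.

**Complexity of Problem 1.** The first two lemmas show which assumptions are needed.

**Lemma 1.** *Fix a rational $\lambda\in(0,1)$. Unless $\mathrm{NP}=\mathrm{RP}$, there is neither an approximate sampler nor an FPRAS for $Z$ on acyclic graphs in which every edge has weight $\lambda$ and every hidden node has $p(v)=\lambda$.*

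*Proof.* Take a feasible instance of set cover [16] with $k$ elements and $m$ sets. The elements are the terminals. For each set, create a path of $L$ edges from $r$, and join its last node to the elements of the set.

A Steiner tree is determined by the parents of the terminals, so there are at most $m^k$ trees. A tree that uses $j$ sets has weight $\lambda^{Lj+k}$. If $j^*$ is the size of a minimum cover, then

$$
\lambda^{Lj^*+k}\le Z\le m^k\lambda^{Lj^*+k}.
$$

Choose a polynomially large $L$ with $m^k\lambda^L\le1/10$. The intervals for different values of $j^*$ are then separated by a factor of 10, so an estimate of $Z$ within a factor of 2 determines $j^*$. Also, the trees that use more than $j^*$ sets have total weight at most $Z/10$, so a sampler finds a minimum cover with constant probability. Either algorithm gives $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$. ∎

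**Lemma 2.** *The same conclusion holds for graphs with cycles in which $p(v)=1$ for all $v\neq r$, even if the reverse of every edge is present.*

*Proof.* Take an instance of the unweighted minimum Steiner tree problem on a connected undirected graph with $n$ nodes and $m$ edges, and make one terminal the root. Subdivide every edge by $L$ new nodes, orient all edges both ways, and set $p_{uv}=1/\deg(v)$.

The Steiner trees of the new graph correspond to those of the original graph, so there are at most $2^m$. A tree with $j$ original edges has weight between $n^{-n}2^{-Lj}$ and $2^{-Lj}$. Choose $L$ with $2^mn^n2^{-L}\le1/10$ and argue as in Lemma 1. ∎

Lemma 2 conflicts with Theorem 2 of [1], which states that loop-erased walks sample the product distribution when the weights are normalized. That statement is correct on acyclic graphs, but fails in general. Take a triangle $r,x,u$ with an extra leaf attached to $u$, the weights of simple random walk, and $X=\{x\}$. The two Steiner trees have weights $1/2$ and $1/6$, so the single edge should have probability $3/4$. Loop-erased walk returns it with probability $2/3$, the probability that it lies in a uniform spanning tree.

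The next lemma shows that the remaining case is not trivial.

**Lemma 3.** *On acyclic graphs with unit weights, computing $Z$ is $\#\mathrm P$-hard, and an FPRAS for $Z$ gives an FPRAS for the permanent of a 0/1 matrix.*

*Proof.* Let $A$ be an $n\times n$ matrix of zeros and ones. For each row $i$, join $r$ to a node $u_i$ by a chain of $d$ diamonds, so that there are $2^d$ paths from $r$ to $u_i$. For each column $j$, create a terminal with an edge from $u_i$ whenever $A_{ij}=1$.

Then $Z=\sum_j c_j2^{dj}$, where $c_j$ counts the choices of parents for the terminals that use exactly $j$ rows. We have $c_n=\operatorname{per}A$ and $\sum_jc_j\le n^n$. Hence

$$
0\le 2^{-dn}Z-\operatorname{per}A\le n^n2^{-d}.
$$

The permanent is an integer, and one can test in polynomial time whether it is zero. Both claims follow by taking $d$ large. ∎

## IV. Random Steiner-tree sampling

From now on $G$ is acyclic. We delete the edges entering $r$, which no tree uses, and list the other nodes in a topological order $v_1,\dots,v_n$.

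**Theorem 1.** *Consider acyclic instances, with any number of terminals, such that*

$$
b(v)\ge1\quad\text{for every hidden node }v.\tag{1}
$$

*In particular, this holds if $p(v)\ge1$ for every hidden node. These instances admit:*

1. *an FPRAS for $Z$;*
2. *when $Z>0$, an FPRAS for the probability that a given node or edge belongs to the random tree;*
3. *when $Z>0$, an approximate sampler for Problem 1.*

To treat the first two parts together, let $Z_Y$ be the total weight of the Steiner trees that contain a given set $Y\subseteq H$. Thus $Z=Z_\emptyset$. We express $Z_Y$ through parity constraints, encode these by matchings, and approximate the resulting sum.

### A. From trees to parity configurations

Define the *stopping weight* of a node $v\neq r$ by

$$
a(v)=\begin{cases}b(v)&\text{if }v\in X\cup Y,\\ b(v)-1&\text{if }v\in H\setminus Y.\end{cases}
$$

In a *parity configuration*, each node $v\ne r$ does one of three things:

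- it is *idle*, with weight 1;
- it *stops*, with weight $a(v)$;
- it *points* to a hidden in-neighbor $u$, with weight $p_{uv}$.

No node of $X\cup Y$ may be idle, and a hidden node is idle if and only if an even number of nodes point to it. The weight of the configuration is the product of the weights of its nodes.

**Lemma 4.** *The total weight of the parity configurations is $2^kZ_Y$.*

*Proof.* Introduce commuting variables $x_u$ for $u\in H$, subject to $x_u^2=x_u$, and put

$$
\ell_v=s(v)+\sum_{u\in H}p_{uv}x_u .
$$

For each $v\ne r$ we define a linear operator $\Lambda_v$ on polynomials. If $v\in X$, let $\Lambda_vf=\ell_vf$. If $v\in H$, write $f=f_0+x_vf_1$ with $f_0,f_1$ free of $x_v$, and let

$$
\Lambda_vf=\begin{cases}f_0+\ell_vf_1&\text{if }v\notin Y,\\ \ell_vf_1&\text{if }v\in Y.\end{cases}
$$

We claim that

$$
Z_Y=\Lambda_{v_1}\Lambda_{v_2}\cdots\Lambda_{v_n}1.\tag{2}
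$$

Expand the right-hand side, processing the nodes from last to first. Selecting a term of $\ell_v$ selects a parent for $v$, where the term $s(v)$ sums over parents in $X\cup\{r\}$. Since $x_u^2=x_u$, the current monomial records the set of unprocessed hidden nodes that already have a child. All possible children of a node are processed before it.

The expansion therefore runs over the assignments in which every terminal has a parent, a hidden node has a parent exactly when it has a child, and every node of $Y$ has a child. As $G$ is acyclic, following parents always leads to $r$. These assignments are exactly the Steiner trees that contain $Y$, which proves (2).

Now put $\sigma_u=2x_u-1$. Then $\sigma_u^2=1$ and

$$
2\ell_v=b(v)+\sum_{u\in H}p_{uv}\sigma_u .
$$

For hidden $v$, write $f=g_0+\sigma_vg_1$ with $g_0,g_1$ free of $\sigma_v$. Then $f_0=g_0-g_1$ and $f_1=2g_1$. With $q_v=a(v)+\sum_{u\in H}p_{uv}\sigma_u$, the operators become

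$$
\Lambda_vf=\begin{cases}\tfrac12\,q_vf&\text{if }v\in X,\\ g_0+q_vg_1&\text{if }v\in H\setminus Y,\\ q_vg_1&\text{if }v\in Y.\end{cases}
$$

Expand (2) once more, in the new variables. Selecting a term of $q_v$ makes $v$ stop or point. Since $\sigma_u^2=1$, the current monomial records the unprocessed hidden nodes to which an odd number of nodes point. The expansion thus runs over the parity configurations, with an extra factor $1/2$ for each terminal. ∎

For example, let $r$ have an edge of weight $\theta$ to a hidden node $u$, and let $u$ have unit edges to two terminals. Then $Z=\theta$ and $a(u)=2\theta-1$. Zero, one or two terminals point to $u$, for a total weight of $1+2(2\theta-1)+1=4\theta$.

Lemma 4 holds for all edge weights. Condition (1) says that the stopping weights are nonnegative.

### B. From parity configurations to matchings

We first arrange that every hidden node has at most two out-neighbors. If a hidden node $u$ has more, add a hidden node $u'$ and an edge $(u,u')$ of weight 1. Let all but one of the original out-edges of $u$ leave from $u'$ instead, and repeat as necessary.

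A Steiner tree contains $u'$ exactly when it uses one of the moved edges. This *splitting* therefore preserves $Z_Y$. It adds at most $|E|$ nodes, each with $b(u')=1$, and does not change $b$ at the other nodes.

Now build an undirected multigraph $\Gamma$ on the vertex sets

$$
I=\{u^-:u\in H\},\qquad J=\{v^+:v\ne r\}.
$$

It has three kinds of edges:

- an edge $u^-u^+$ of weight 1, for each $u\in H\setminus Y$;
- an edge $u^-v^+$ of weight $p_{uv}$, for each edge $(u,v)$ of $G$ with $u\in H$;
- an edge $e_u=v^+z^+$ of weight $p_{uv}p_{uz}$, for each $u\in H$ with two out-neighbors $v$ and $z$.

**Lemma 5.** *We have*

$$
2^kZ_Y=\sum_M\ \prod_{e\in M}\operatorname{weight}(e)\prod_{v^+\text{ not covered by }M}a(v),\tag{3}
$$

*where $M$ ranges over the matchings of $\Gamma$ that cover $I$.*

*Proof.* Given $M$, declare $v$ idle if $v^+$ is matched to $v^-$. Let $v$ point to $u$ if $v^+$ is matched to $u^-$ with $u\ne v$, or is covered by $e_u$. Let $v$ stop if $v^+$ is uncovered. No node of $X\cup Y$ is idle.

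Consider a hidden node $u$. If $e_u\in M$, then two nodes point to $u$. The only partner left for $u^-$ is $u^+$, so $u$ is idle. If $e_u\notin M$, there are two cases. Either $u^-$ is matched to $u^+$, no node points to $u$, and $u$ is idle; or $u^-$ is matched to an out-neighbor, exactly one node points to $u$, and $u$ is not idle.

Thus $M$ gives a parity configuration of the same weight. Conversely, each hidden node of a parity configuration receives zero, one or two pointers, and the same three cases determine a unique matching. Lemma 4 completes the proof. ∎

### C. Counting the matchings

In this subsection $\Gamma$ is any multigraph with positive rational edge weights $w_e$, whose vertices are partitioned into an independent set $I$ and a set $J$. Call the edges inside $J$ *links*. Let $\mathcal M$ be the set of matchings that cover $I$, and put

$$
w(M)=\prod_{e\in M}w_e,\qquad \Phi=\sum_{M\in\mathcal M}w(M).
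$$

**Theorem 2.** *Suppose that every link has weight at most $W$, where $W\ge1$. Then $\Phi$ can be estimated with relative error $\varepsilon$, with probability at least $3/4$, in time polynomial in the input size, $W$ and $1/\varepsilon$.*

The edges that meet $I$ may have arbitrary weights. We handle them with the theorem of Jerrum, Sinclair and Vigoda [10]: *the permanent of a square matrix with nonnegative rational entries has an FPRAS.*

A bipartite matching algorithm decides whether $\mathcal M$ is empty, so assume that it is not. For a set $K$ of links, let $\omega(K)$ be the total weight of the members of $\mathcal M$ whose set of links is exactly $K$.

If $K$ is not a matching, then $\omega(K)=0$. Otherwise $\omega(K)$ is $w(K)$ times the total weight of the matchings of $I$ into the $c$ vertices of $J$ that $K$ leaves uncovered. For $c<|I|$ this is zero. For $c\geq|I|$, append $c-|I|$ rows of ones to the weight matrix, take the permanent, and divide by $(c-|I|)!$. Hence $\omega(K)$ has an FPRAS, and we can decide exactly whether it vanishes.

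This settles the case without links, so let there be $m\ge1$ links. Removing a link from a member of $\mathcal M$ leaves a member of $\mathcal M$. Therefore

$$
\omega(K)\le W\,\omega(K\setminus\{e\})\qquad\text{for }e\in K.\tag{4}
$$

Put $\nu=\omega/\Phi$, and consider the following Markov chain on the support of $\nu$. With probability $1/2$ it stays at $K$. Otherwise it picks a uniformly random set $S$ of at most three links, and moves to the symmetric difference $K\oplus S$ with probability $\min\{1,\omega(K\oplus S)/\omega(K)\}$.

The chain is reversible with respect to $\nu$. For distinct states that differ in at most three links, its transition matrix $P$ satisfies

$$
\nu(K)P(K,K')\ge\frac{\min\{\nu(K),\nu(K')\}}{2(m+1)^3}.\tag{5}
$$

**Lemma 6.** *The spectral gap of $P$ is at least $1/\big(12(m+1)^6W^2\big)$.*

*Proof.* Give each pair $(M,M')\in\mathcal M^2$ the mass $w(M)w(M')/\Phi^2$. We route this mass from the link set of $M$ to the link set of $M'$.

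*The routes.* The components of $M\oplus M'$ are paths and cycles. List their edges as $e_1,\dots,e_t$, by a rule that depends only on the edge set $M\oplus M'$. The rule lists one component after another, traverses each path from one end to the other, and goes around each cycle, starting at a link if the cycle has one.

Let $j$ be an index for which $e_j$ is a link. If its component is a cycle, let $f_j$ be the first listed edge of that cycle, and otherwise let $f_j=e_j$. Then $D_j=\{e_j,f_j\}$ consists of one or two links. Define

$$
N_j=\big(M\oplus\{e_1,\dots,e_j\}\big)\setminus D_j,\qquad
N_j'=\big(M'\oplus\{e_1,\dots,e_j\}\big)\setminus D_j .
$$

Both belong to $\mathcal M$. Indeed, $M\setminus D_j$ and $M'\setminus D_j$ belong to $\mathcal M$, and each component of their symmetric difference is listed entirely before $e_j$ or entirely after it. So $N_j$ and $N_j'$ arise from these two matchings by exchanging whole components. Such an exchange produces matchings, and a vertex covered by both remains covered by both.

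The route visits the link sets of $M$, of the matchings $N_j$ in increasing order of $j$, and of $M'$. Let $i<j$ be consecutive indices of links. If $e_i$ and $e_j$ lie in the same component, then the link sets of $N_i$ and $N_j$ differ only within $\{e_i,e_j\}$. Otherwise $D_j=\{e_j\}$, and they differ only within $D_i\cup\{e_j\}$. The first and last steps change at most two links.

Thus every step changes at most three links. After erasing loops, we have a path of at most $m+1$ transitions of the chain.

*The mass through a state.* We can recover $(M,M',j)$ from $N_j$, $N_j'$, the ordered pair $(e_j,f_j)$, and two bits that say which of $M,M'$ contains $e_j$ and which contains $f_j$. First, $M\oplus M'=(N_j\oplus N_j')\cup D_j$ determines the list, and hence $j$. We then undo the exchange and restore the links of $D_j$. Moreover,

$$
w(M)w(M')\le W^2\,w(N_j)\,w(N_j').
$$

For a fixed state $K$, the pairs for which some $N_j$ has link set $K$ therefore have total mass at most

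$$
4m^2W^2\cdot\frac{\omega(K)\,\Phi}{\Phi^2}=4m^2W^2\,\nu(K).
$$

The routes that start or end at $K$ add at most $2\nu(K)$. So the mass through $K$ is at most $6m^2W^2\nu(K)$. A route that uses a transition $(K,K')$ visits both its ends, so the mass through this transition is at most $6m^2W^2\min\{\nu(K),\nu(K')\}$.

*The gap.* The two ends of a random route are independent with law $\nu$. For any function $\varphi$, the Cauchy–Schwarz inequality along the routes, followed by (5), gives

$$
\operatorname{Var}_\nu\varphi\le(m+1)\cdot6m^2W^2\cdot2(m+1)^3\cdot\frac12\sum_{K,K'}\nu(K)P(K,K')\big(\varphi(K)-\varphi(K')\big)^2 .
$$

The bound on the gap follows. ∎

*Proof of Theorem 2.* A lazy reversible chain with gap $\gamma$, started at $K$, is within total variation distance $e^{-\gamma t}/\sqrt{\nu(K)}$ of $\nu$ after $t$ steps [17]. By (4), we have $\nu(\emptyset)\ge(1+W)^{-m}$. Starting from $\emptyset$, we therefore reach distance $\delta$ after

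$$
t=O\big(m^6W^2\,(m\log(1+W)+\log(1/\delta))\big)
$$

steps.

To simulate a step, we reject the proposal if its value of $\omega$ is zero. Otherwise we estimate both values of $\omega$ afresh, with relative error and failure probability $\delta/t$. This changes the law of a step by $O(\delta/t)$, and the law of the whole run by $O(\delta)$. So we can sample from $\nu$ in time polynomial in the input size, $W$ and $1/\delta$.

Order the links, and let $\Phi_i$ be the value of $\Phi$ when only the first $i$ links are kept. Then $\Phi_0=\omega(\emptyset)$ and $\Phi_m=\Phi$. The ratio $\Phi_{i-1}/\Phi_i$ is the probability that link $i$ is absent in the instance with $i$ links. By (4) it is at least $1/(1+W)$.

Polynomially many samples thus estimate all these ratios with relative error $\varepsilon/(8m)$, with probability at least $7/8$. We estimate $\Phi_0$ with relative error $\varepsilon/4$ and failure probability $1/8$, and divide by the product of the ratios. ∎

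### D. The algorithms

**Algorithm 1: COUNT.** *Input:* $G$, $r$, $X$, a set $Y\subseteq H$ with $b(v)\geq1$ on $H\setminus Y$, and $\varepsilon\in(0,1)$. *Output:* an estimate of $Z_Y$.

1. If a node of $X\cup Y$ has no incoming edge, return 0.
2. Split the hidden nodes as in Section IV-B. Let $N$ be the resulting total number of nodes, and put $\eta=\varepsilon/(4N)$.
3. Multiply the weight of every edge that enters a hidden node by $1+\eta$.
4. Compute the stopping weights and build $\Gamma$. Divide the weight of each edge of $\Gamma$ by $a(v)$ for each of its endpoints $v^+\in J$.
5. Use Theorem 2 to obtain an estimate $\widehat\Phi$ with relative error $\varepsilon/4$. Return $2^{-k}\,\widehat\Phi\,\prod_{v\ne r}a(v)$.

**Algorithm 2: SAMPLE.** *Input:* an instance satisfying (1) with $Z>0$. *Output:* a Steiner tree $T$.

Start with no edges in $T$. For $v=v_n,\dots,v_1$:

1. If $v\in X$, estimate $Z(G-v,X_u)$ for each in-neighbor $u$ of $v$, where $X_u=(X\cup\{u\})\setminus\{v,r\}$. Choose $u$ with probability proportional to $p_{uv}$ times this estimate. Add $(u,v)$ to $T$ and replace $X$ by $X_u$.
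2. Delete $v$ from $G$.

*Proof of Theorem 1.* Step 2 of COUNT preserves $Z_Y$. Step 3 multiplies the weight of each tree by a factor between 1 and $(1+\eta)^N\le e^{\varepsilon/4}$.

After Step 3, every $v\in H\setminus Y$ has $b(v)\ge1+\eta$. So $a(v)>0$, and

$$
\frac{p_{uv}}{a(v)}\le\frac{b(v)}{b(v)-1}\le1+\frac1\eta .
$$

For $v\in X\cup Y$ we have $a(v)>0$ and $p_{uv}/a(v)\le1$. After Step 4, every link therefore has weight at most $W=(1+1/\eta)^2$, which is polynomial in $N$ and $1/\varepsilon$.

By (3), the quantity $2^{-k}\Phi\prod_v a(v)$ equals $Z_Y$ for the weights of Step 3. Theorem 2 now shows that COUNT is an FPRAS for $Z_Y$. Taking $Y=\emptyset$ proves part 1.

The marginal of a hidden node $v$ is $Z_{\{v\}}/Z$. To obtain the total weight of the trees containing an edge $(u,v)$, delete the other edges entering $v$, and take $Y=\{v\}\cap H$. This changes $b$ only at $v$, where COUNT imposes no condition. This proves part 2.

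Part 3 follows the standard passage from counting to sampling [18], once we check that condition (1) is preserved. The last node $v$ has no out-edges. If it is hidden, it lies in no Steiner tree. If it is a terminal, the trees in which its parent is $u$ have total weight $p_{uv}Z(G-v,X_u)$. With exact values, SAMPLE would therefore solve Problem 1 exactly.

Deleting $v$ changes $b$ at no other node, and making $u$ a terminal can only increase $b$. So (1) holds in every instance that is queried. There are at most $|E|$ queries. Answering each with relative error $\varepsilon/(8n)$ and failure probability $\varepsilon/(2|E|)$ keeps the total variation error below $\varepsilon$. ∎

**Special case: equal weights.** Suppose that all edges have weight $\lambda$. If a terminal cannot be reached from $r$, then $Z=0$. Otherwise delete the unreachable nodes, after which $p(v)\ge\lambda$ for all $v\neq r$. Theorem 1 and Lemma 1 give a complete classification.

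**Corollary 1.** *Fix a rational $\lambda>0$. On arbitrary acyclic graphs with arbitrary terminal sets, $\sum_T\lambda^{|E(T)|}$ has an FPRAS and an approximate sampler if $\lambda\ge1$. It has neither if $\lambda<1$, unless $\mathrm{NP}=\mathrm{RP}$. In particular, the Steiner trees of any acyclic graph can be approximately counted, and sampled almost uniformly, in polynomial time.*

**Comparison.** Importance resampling, as used in [1], can need exponential time on instances covered by Theorem 1. Use unit weights. Let a terminal $t_0$ have the single in-neighbor $r$. For $1\le i\le h$, let a hidden node $u_i$ have in-neighbors $r$ and $t_0$, and let a terminal $t_i$ have in-neighbors $r$ and $u_i$.

The target distribution includes each $u_i$ independently with probability $2/3$, while the normalized walks include it with probability $1/2$. A target tree contains at least $0.6h$ hidden nodes with probability tending to 1. By Hoeffding's inequality, a proposed tree does so with probability at most $e^{-0.02h}$. Resampling can only return a tree that was proposed, so it needs $e^{\Omega(h)}$ proposals.

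## V. Application to cascade reconstruction

For some diffusion models, the distribution of Problem 1 is exactly the Bayesian posterior.

**Linear threshold model.** Suppose that $p(v)\le1$ for all $v\neq r$. We use the live-edge description of Kempe, Kleinberg and Tardos [19]. Each node $v\neq r$ independently selects the in-neighbor $u$ with probability $p_{uv}$, and selects nobody with probability $1-p(v)$. A node is infected if its chain of selections leads to $r$. Edges from $r$ can also represent infection from outside the network.

**Corollary 2.** *Let $G$ be acyclic, and suppose that $s(v)\ge1-p(v)$ for every hidden $v$. Then the probability that all of $X$ is infected has an FPRAS. If this probability is positive, then conditionally on the event, the infection probability of each node has an FPRAS and the whole cascade has an approximate sampler.*

*Proof.* All of $X$ is infected exactly when the selected edges contain a Steiner tree. That tree is unique, since it is the union of the chains that start at the terminals. The selected edges contain a given tree $T$ with probability $p(T)$, and this event involves only the nodes of $T$.

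The probability of the observation is therefore $Z(G,X)$. A posterior sample consists of a tree drawn as in Problem 1, together with independent selections for the nodes outside it. The posterior infection probability of a hidden node $u$ is $Z(G,X\cup\{u\})/Z(G,X)$. The hypothesis is condition (1), which persists when $u$ becomes a terminal, so Theorem 1 applies. ∎

The hypothesis cannot be relaxed to $s(v)\ge1-p(v)-\delta$ for any fixed $\delta>0$. Take the instances of Lemma 1 with $\lambda\ge1-\delta$, and divide the weights entering each terminal by its in-degree. This scales all trees equally and gives a linear threshold model that satisfies the relaxed hypothesis.

**Voter model.** Here the contact network may have cycles. Individuals start with independent opinions in $\{0,1\}$. In each round, every individual independently copies the previous opinion of a random individual. The distribution of this choice is arbitrary, and may depend on the individual and the round.

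**Corollary 3.** *Suppose that each initial opinion is 1 with probability at least $1/2$. For any set $X$ of (individual, round) pairs, the probability that they all have opinion 1 has an FPRAS. The history conditioned on this event has an approximate sampler. The running times are polynomial in the number of rounds.*

*Proof.* Create a node for each pair of an individual and a round, and use the copying probabilities as edge weights between consecutive rounds. Join $r$ to each initial node $v$ by an edge whose weight $\theta_v$ is the probability of opinion 1. This is an acyclic linear threshold model, in which infection means opinion 1. Initial nodes have $s(v)=\theta_v\ge1-\theta_v=1-p(v)$, and later nodes have $p(v)=1$. Corollary 2 applies. ∎

## VI. Conclusion

On ordered networks, Steiner-tree sampling has a sharp computational threshold. It is tractable for any number of terminals when hidden nodes have incoming weight at least 1, and it is NP-hard for every smaller constant. The threshold is the point at which the stopping weights of the parity expansion change sign. Together with the hardness for networks with cycles, this answers the first question of [1] negatively in general, and answers both questions positively above the threshold when all nodes are ordered.

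Three problems remain. The first is to find a practical sampler, since ours approximates a permanent at every step. The second is to find useful tractable cases when only the observed nodes are ordered. The third is to determine the smallest initial probability for which Corollary 3 holds.
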